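# Opposite error polarities let wide dendritic microcircuits approximate backpropagation with imprecise interneurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Dendritic microcircuits approximate backpropagation when their interneurons predict the next layer exactly. We ask how precise this prediction must be. We study steady-state weight updates in networks with Gaussian weights and one linear output, where each interneuron makes an independent Gaussian error of size $\varepsilon$. For smooth neurons, at fixed depth and output error, the circuit of Sacramento et al. tolerates $\varepsilon$ only of order $n^{-1/2}$ at width $n$, whatever its conductances and layerwise learning rates. This barrier can be removed without adding a cell or a phase. If half of the pyramidal neurons encode and learn from their errors with the opposite sign, the tolerance becomes independent of width. For rectifier networks with $L$ hidden layers and $n\gtrsim L$, we find the optimal scaling in the linear response to small errors. With one polarity, the best possible amplification of mismatch is of order $L^{3/2}\sqrt n$. Random polarities reduce it to order $L$, which is optimal among gains chosen independently of the weights.

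## 1 Introduction

Backpropagation (backprop) gives each neuron its own error signal. This is why it scales better than learning from a global reward, whose updates grow noisier as neurons are added (Werfel et al., 2005). A cortical implementation should keep this advantage when its components are imprecise.

Sacramento et al. (2018) proposed an implementation in which errors travel as small deflections of ordinary firing rates. Interneurons predict the undeflected rates, and apical dendrites recover the errors by subtraction. They showed that the resulting updates approach those of backprop as feedback becomes weak, given transposed top-down weights and exact predictions. Any real subtraction leaves a residue. The obvious remedy is to strengthen the feedback until the deflections stand out from it.

Here we show that this remedy fails in wide random networks. Deflections also propagate forwards, and those that point down the gradient all push the output the same way. The output reaches its target, and the teaching signal vanishes, when a typical neuron has moved by only $n^{-1/2}$.

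The argument also suggests a repair. If some neurons are deflected up the gradient and reverse their plasticity, they still learn in the right direction, while their effect on the output cancels that of the others. We first prove the barrier and the repair for the nonlinear circuit at fixed depth. We then determine the joint dependence on depth and width in the linear response of rectifier networks.

## 2 Dendritic microcircuits with imprecise interneurons

### 2.1 Neuron and network model

The network has $L\ge2$ hidden layers of $n$ pyramidal cells and one linear output neuron. Its input $r_0\in\mathbb R^n$ is fixed, with Euclidean norm $|r_0|=\sqrt n$. The entries of the forward weights $W_1,\dots,W_L$ and of the readout $w$ are independent $\mathcal N(0,2/n)$.

Like the original analysis, we work at steady state and absorb dendritic attenuation into the weights. A somatic potential is the sum of a basal prediction $v_k$ and an apical deflection $\delta_k$:

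$$v_k=W_kr_{k-1},\qquad u_k=v_k+\delta_k,\qquad r_k=\phi(u_k),\qquad y=w\cdot r_L. \tag{1}$$

We index interneurons by the layer they predict. Their prediction is off by $\varepsilon\xi_k$, where the $\xi_k$ are standard Gaussian vectors, independent of each other and of the weights. This term stands for whatever lateral plasticity has left uncorrected at the current input. With nudging strength $\lambda_I\in[0,1)$, the interneuron potentials and the uncancelled rates are

$$u_k^{\rm I}=(1-\lambda_I)(v_k-\varepsilon\xi_k)+\lambda_Iu_k,\qquad q_k=\frac{\phi(u_k)-\phi(u^{\rm I}_k)}{1-\lambda_I}. \tag{2}$$

The single interneuron of the output cell is taken to be exact. An error there would only shift the target seen by the hidden layers.

Each hidden cell $j$ has a nonzero *gain* $s_j$, whose sign is its *polarity*. Let $S_k$ be the diagonal matrix of gains in layer $k$. For a target $t$, the deflections are

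$$\delta_k=S_kW_{k+1}^TS_{k+1}^{-1}q_{k+1}\quad(k<L),\qquad \delta_L=e\,S_Lw,\qquad e=t-y. \tag{3}$$

A *steady state* is a solution of (1)–(3). The *original circuit* is the case $S_k=s_kI$ with $s_k>0$. It covers every choice of layerwise conductances, with top-down weights equal to any positive multiples of the transposed forward weights. Feedback need not be weak.

### 2.2 Synaptic learning rules

Forward synapses follow the dendritic prediction rule of Urbanczik and Senn (2014), with learning rates that undo the gains:

$$\Delta W_k=S_k^{-1}d_k\,r_{k-1}^T,\qquad d_k=\phi(u_k)-\phi(v_k),\qquad \Delta w=e\,r_L. \tag{4}$$

Reversing a cell's polarity thus reverses its apical input, its contribution to the apical dendrites below, and its basal plasticity. The rule remains local.

A superscript $-$ refers to the feedforward pass, in which $\delta=0$. Put $E=t-y^-$ and $D_k=\operatorname{diag}\phi'(u_k^-)$, and define

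$$h_L=w,\qquad g_k=D_kh_k,\qquad h_k=W_{k+1}^Tg_{k+1}. \tag{5}$$

Backprop on the squared error prescribes the updates $E\,g_k(r^-_{k-1})^T$ and $E\,r_L^-$. We call a set of updates *$\eta$-accurate* if each is nonzero and makes an angle of at most $\eta$ with its backprop counterpart. Positive layerwise learning rates do not affect this property.

### 2.3 Comparison to previous work

Later work has removed the circuit's relaxation delays (Haider et al., 2021) and learned its top-down weights (Max et al., 2024). Its scaling has been examined mainly by simulation. Greedy et al. (2022) found that performance falls with depth, Max et al. note that errors decay across layers, and a recent review regards scalability as unresolved (von Hünerbein et al., 2026). We know of no earlier bound on the required precision that holds for all feedback strengths.

Signed nudging has precedents. Equilibrium propagation varies the sign of the nudge across trials or phases to reduce bias (Scellier and Bengio, 2017; Laborieux et al., 2021). Laborieux and Zenke (2022) use large oscillating nudges to overcome noise. Closest to our construction is dual propagation (Høier et al., 2023), where each unit holds two oppositely nudged states and sends their mean forwards. Abel and Ullman (2026) use opposing feedback populations to respect Dale's law.

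In our construction each cell has one rate and one permanent polarity, and no two pyramidal cells share weights. Cancellation occurs only across the population, much as in the output-null activity of Kaufman et al. (2014).

## 3 Results

In Sections 3.1 and 3.2, the depth $L$ and the error $E\neq0$ are fixed. The transfer function is $C^2$, with $0<\phi'\le1$ and $|\phi''|\le1$, which includes the logistic function and the soft rectifier. All proofs are in the supplementary material.

### 3.1 The original circuit needs a precision that grows with width

**Theorem 1.** *There are constants $\eta_0,C>0$ such that, with probability tending to one as $n\to\infty$, both statements below hold.*

*(a) Let the deflections in (1) be arbitrary. If the updates $d_kr_{k-1}^T$ and $(t-y)r_L$ are $\eta_0$-accurate, then*
$$\sum_k|d_k|\le C|E|.$$

*(b) For every $\varepsilon$ with $1/(\eta_0\sqrt n)\le\varepsilon\le\eta_0$, every $\lambda_I$ and all $s_1,\dots,s_L>0$, the original circuit has no $\eta_0$-accurate steady state.*

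Part (a) makes no assumption about the feedback pathway. Whatever mechanism drives the somata, the dendritic prediction rule with positive layerwise learning rates matches backprop only if the root-mean-square signal per cell is $O(|E|/\sqrt n)$. Part (b) shows that a larger mismatch buries this signal, even if the gains are tuned to the weights, the input and the mismatch itself.

### 3.2 Two polarities make the tolerance independent of width

For even $n$, let $\Sigma$ be a diagonal matrix with $n/2$ entries $+1$ and $n/2$ entries $-1$.

**Theorem 2.** *Fix $\eta\in(0,1)$ and $\lambda_I$. There are $\lambda,\varepsilon_0>0$, independent of $n$, with the following property. Let $n$ be large and even, and suppose that either*

*(a) $S_k=\lambda^{L-k+1}I$ and $\varepsilon\le\varepsilon_0/\sqrt n$, or*

*(b) $S_k=\sqrt n\,\lambda^{L-k+1}\Sigma$ and $\varepsilon\le\varepsilon_0$.*

*Then, with probability at least $1-\eta$, there is a steady state at which every update differs from its backprop counterpart by at most $\eta$ times the norm of the latter.*

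Case (a) shows that the scale in Theorem 1 is sharp. Case (b) exceeds it by a factor $\sqrt n$, with the same cells and connections. The polarities are assigned without knowledge of the weights or the input.

In case (b) the deflection per cell does not shrink with $n$, so a coherent term of any order in a Taylor expansion could move the output by order $\sqrt n$. The proof avoids such an expansion. An exact symmetry makes the mean output shift vanish, and a variance bound controls the rest.

### 3.3 Random polarities attain the optimal dependence on depth

To let depth grow, we linearize in $E$ and $\varepsilon$, keeping the gains arbitrary. Let $J_{l,k}=W_lD_{l-1}\cdots W_{k+1}D_k$ be the feedforward Jacobian, and put

$$T=\sum_kh_k^TS_kg_k,\qquad \nu_k=\sum_{l>k}J_{l,k}^TD_lS_l^{-1}\xi_l,\qquad \omega=\sum_kh_k^TS_k\nu_k. \tag{6}$$

Here $T$ is the gain of the loop through the output, $\nu_k$ is the mismatch that reaches layer $k$, and $\omega$ is its effect on the output. To first order, the postsynaptic factor $p_k=S_k^{-1}d_k$ satisfies

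$$(1+T)\,p_k=E\,g_k+\varepsilon\big[(1+T)\nu_k-\omega g_k\big]. \tag{7}$$

A positive factor $1+T$ only rescales the learning rate. We therefore define the *mismatch amplification*

$$R=\max_k\frac{\big(\mathbb E_\xi|(1+T)\nu_k-\omega g_k|^2\big)^{1/2}}{|g_k|},$$

and set $R=\infty$ if $1+T\le0$. The root-mean-square relative error of the worst layer's update is $R\varepsilon/|E|$. The circuit thus resolves output errors down to about $R\varepsilon$.

**Theorem 3.** *Let $\phi(u)=\max(u,0)$. There are absolute constants $c,C>0$ such that the following hold whenever $L\ge2$ and $n\ge CL$.*

*(a) With probability at least $0.9$, every choice of positive gains has $R\ge cL^{3/2}\sqrt n$, even if it is made cell by cell with knowledge of the weights and input. The uniform gains $s_j=1/L$ have $R\le CL^{3/2}\sqrt n$ with probability at least $0.9$.*

*(b) The gains $s_j=\pm c\sqrt{n/L}$, with independent fair signs, have $R\le CL$ with probability at least $0.9$.*

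*(c) Any nonzero gains chosen independently of the weights have $R\ge cL$ with probability at least $c$.*

The second polarity therefore improves the resolution by order $\sqrt{Ln}$, the square root of the number of hidden neurons.

This ratio does not depend on the scale of the readout. Multiplying $w$ by $\alpha$ and the gains by $\alpha^{-2}$ is equivalent to dividing $E$ by $\alpha$. A weaker readout postpones the barrier to smaller errors and leaves the gap unchanged.

Node perturbation provides a useful comparison. It adds small Gaussian perturbations $\zeta_l$ to the potentials and estimates $g_k$ by $(\sum_lg_l\cdot\zeta_l)\zeta_k$, up to normalization. In these networks its relative error is of order $\sqrt{Ln}$. By part (a), once $|E|$ falls below a small multiple of $L\varepsilon$, every one-polarity circuit is noisier in linear response than this estimator, which has no error pathway.

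## 4 Conclusions

When one firing rate carries both activity and error, the error also acts on the output. In wide random networks with one polarity, this limits the signal available to each synapse, and no choice of conductances lifts the limit. Mixed polarities remove its dependence on width.

The construction makes a testable prediction. Pyramidal cells should fall into two classes, which instructive feedback moves towards and away from their desired rates, and basal plasticity should have opposite signs in the two. Jordan and Keller (2020) report layer 2/3 populations with opposite signs of top-down influence. That study does not test the predicted reversal of plasticity.

Our results concern single-example updates at steady state, with random weights and independent mismatch. They do not describe whole learning trajectories or the concurrent plasticity of interneurons. Theorem 2 establishes the existence of an accurate steady state, and leaves open its uniqueness and its stability under the full membrane dynamics.

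## References

Abel, R. and Ullman, S. (2026). Learning in deep networks under Dale's constraint. arXiv:2608.06963.

Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory* 57.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Burkholder, D. L. (1966). Martingale transforms. *Ann. Math. Statist.* 37.

Greedy, W. et al. (2022). Single-phase deep learning in cortico-cortical networks. *NeurIPS*.

Haider, P. et al. (2021). Latent equilibrium: a unified learning theory for arbitrarily fast computation with arbitrarily slow neurons. *NeurIPS*.

Hanin, B. and Nica, M. (2020). Products of many large random matrices and gradients in deep neural networks. *Commun. Math. Phys.* 376.

Høier, R., Staudt, D. and Zach, C. (2023). Dual propagation: accelerating contrastive Hebbian learning with dyadic neurons. *ICML*.

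Jordan, R. and Keller, G. B. (2020). Opposing influence of top-down and bottom-up input on excitatory layer 2/3 neurons in mouse primary visual cortex. *Neuron* 108.

Kaufman, M. T. et al. (2014). Cortical activity in the null space: permitting preparation without movement. *Nat. Neurosci.* 17.

Laborieux, A. et al. (2021). Scaling equilibrium propagation to deep ConvNets by drastically reducing its gradient estimator bias. *Front. Neurosci.* 15.

Laborieux, A. and Zenke, F. (2022). Holomorphic equilibrium propagation computes exact gradients through finite size oscillations. *NeurIPS*.

Max, K. et al. (2024). Learning efficient backprojections across cortical hierarchies in real time. *Nat. Mach. Intell.* 6.

Sacramento, J., Costa, R. P., Bengio, Y. and Senn, W. (2018). Dendritic cortical microcircuits approximate the backpropagation algorithm. *NeurIPS*.

Scellier, B. and Bengio, Y. (2017). Equilibrium propagation: bridging the gap between energy-based models and backpropagation. *Front. Comput. Neurosci.* 11.

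Urbanczik, R. and Senn, W. (2014). Learning by the dendritic prediction of somatic spiking. *Neuron* 81.

von Hünerbein, B. et al. (2026). Dendritic structure enables powerful plasticity. arXiv:2608.23251.

Werfel, J., Xie, X. and Seung, H. S. (2005). Learning curves for stochastic gradient descent in linear feedforward networks. *Neural Comput.* 17.

## Supplementary Material

### Supplementary analysis

We use Doob's maximal inequality and four other standard facts.

- An $n\times n$ matrix of independent $\mathcal N(0,2/n)$ entries has operator norm at most $3$ with probability tending to one.
- A Lipschitz function $f$ of a standard Gaussian vector satisfies the Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ (Boucheron et al., 2013).
- Martingale differences satisfy $\|\sum X_k\|_{L^4}^2\le C\sum\|X_k\|_{L^4}^2$ (Burkholder, 1966, with Minkowski's inequality).
- The Paley–Zygmund inequality gives $\Pr(X^2\ge\frac12\mathbb EX^2)\ge(\mathbb EX^2)^2/(4\,\mathbb EX^4)$.

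Positive constants $c,C$ may change from line to line. For Theorems 1 and 2 they may depend on $L$, $\phi$ and $E$, and for Theorem 2 on $\lambda_I$. They never depend on $n$, $\eta$, $\lambda$ or $\varepsilon$. Replacing $(w,t)$ by $(-w,-t)$ if necessary, we assume $E>0$.

**Typical feedforward networks.** Put $z=W_L^TD_L\xi_L$. We claim that, with probability tending to one, for all $1\le k\le L$,

$$\|W_k\|_{\rm op},\,|w|\le C,\qquad |u_k^-|\le C\sqrt n,\qquad c\sqrt n\le|r_k^-|\le C\sqrt n, \tag{8}$$

$$\|h_k\|_4\le Cn^{-1/4},\qquad \|\xi_k\|_4,\,\|z\|_4\le Cn^{1/4}, \tag{9}$$

$$\operatorname{dist}(g_k,\mathbb Rr_k^-)\ge c,\qquad \operatorname{dist}(D_{L-1}z,\mathbb Rg_{L-1})\ge c\sqrt n. \tag{10}$$

Call this event $\mathcal G$. On it, $c\le|g_k|\le|h_k|\le C$.

Given $r^-_{k-1}$, the entries of $u^-_k$ are independent centred Gaussians of variance $2|r^-_{k-1}|^2/n$. Induction on $k$ and the law of large numbers give (8). They also give $\|r_k^-\|_4\le Cn^{1/4}$, and show that at least half of the diagonal entries of $D_k$ exceed some $c>0$.

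For the backward pass we use Gaussian conditioning, as in Bayati and Montanari (2011). Condition on $u^-_{k+1}$ and on all weights except $W_{k+1}$. This fixes $g_{k+1}$, while $W_{k+1}$ remains a fresh Gaussian matrix on $(r_k^-)^\perp$. Hence

$$h_k=\sqrt{2/n}\,|g_{k+1}|\,Z+\alpha\,r_k^-/|r_k^-|,$$

where $Z$ is standard Gaussian, independent of the conditioning, and $|\alpha|\le C$ with probability tending to one. For $k=L$ the same formula holds with $\alpha=0$ and the convention $|g_{L+1}|=1$. The bound on $\|h_k\|_4$ follows.

The vector $D_kZ$ has norm at least $c\sqrt n$, and its projection on the plane spanned by $r^-_k$ and $D_kr^-_k$ is bounded in probability. Thus $\operatorname{dist}(g_k,\mathbb Rr_k^-)\ge c|g_{k+1}|$. Downward induction gives the first half of (10).

The same conditioning writes $W_L$ as a Gaussian matrix independent of $D_{L-1}$ and $D_L$, plus a rank-one matrix of bounded norm. So $D_{L-1}W_L^TD_L$ has Frobenius norm at least $c\sqrt n$ and bounded operator norm. Now condition on all weights. Then $\mathbb E_\xi\|z\|_4^4\le Cn$ and $\mathbb E_\xi\operatorname{dist}(D_{L-1}z,\mathbb Rg_{L-1})^2\ge cn$. Both $\|z\|_4$ and this distance are $C$-Lipschitz in $\xi_L$, so they have bounded variance. This proves the claim.

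**Perturbing the slopes.** Call a diagonal matrix $D'$ with entries in $[0,1]$ *$\beta$-close* to $D_k$ if $\|D'-D_k\|_F\le\beta\sqrt n$. The diagonal of $D'-D_k$ then has $\ell^4$ norm at most $\sqrt\beta\,n^{1/4}$, so

$$|(D'-D_k)x|\le\sqrt\beta\,n^{1/4}\|x\|_4. \tag{11}$$

Let $h'_k$ and $g_k'$ be computed by (5) with $\beta$-close slopes in every layer. We have $g'_k-g_k=D'_k(h'_k-h_k)+(D_k'-D_k)h_k$. On $\mathcal G$, downward induction with (9) and (11) gives

$$|h_k'-h_k|+|g'_k-g_k|\le C\sqrt\beta. \tag{12}$$

We will apply this to the secant slopes in the exact identities

$$d_k=\bar D_k\delta_k,\qquad q_k=\tilde D_k(\delta_k+\varepsilon\xi_k). \tag{13}$$

The $i$-th entries of $\bar D_k$ and $\tilde D_k$ are averages of $\phi'$ over points within $|\delta_{k,i}|$ and $|\delta_{k,i}|+\varepsilon|\xi_{k,i}|$ of $v_{k,i}$, respectively.

**Accurate updates force small deflections: Theorem 1(a).** Work on $\mathcal G$ and suppose that the updates are $\eta$-accurate, with $\eta$ a small constant. The cosine between two rank-one matrices is the product of the cosines between their factors. Hence the lines through $d_k$ and $g_k$ meet at an angle of at most $\eta$. So do the lines through $r_k$ and $r_k^-$, where for $k=L$ we use the readout update.

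We first show by induction on $k$ that

$$|d_k|+|v_k-u_k^-|+|r_k-r_k^-|\le C\eta\sqrt n. \tag{14}$$

The bound on $r_{k-1}-r_{k-1}^-$, which is zero for $k=1$, gives the bound on $v_k-u_k^-$ and on $\phi(v_k)-r^-_k$. Let $P$ project onto $(r_k^-)^\perp$. By (10), $|Pd_k|\ge c|d_k|$. Since $r_k=\phi(v_k)+d_k$,

$$c|d_k|\le|Pr_k|+|\phi(v_k)-r_k^-|\le\eta\,(C\sqrt n+|d_k|)+C\eta\sqrt n.$$

For small $\eta$ this gives (14). In particular $r_k\cdot r_k^->0$. Accuracy therefore forces $t-y>0$, and places $d_k$ within angle $\eta$ of $+g_k$.

Now interpolate. For $\theta\in[0,1]$, let $r_0^\theta=r_0$ and $r_k^\theta=\phi(W_kr^\theta_{k-1})+\theta d_k$. The output $y^\theta=w\cdot r_L^\theta$ runs from $y^-$ to $y$, and

$$\frac{dy^\theta}{d\theta}=\sum_kh_k^\theta\cdot d_k,$$

where $h_k^\theta$ is computed with the slopes $\phi'(W_lr_{l-1}^\theta)$. By (14), these slopes are $C\eta$-close to $D_l$. Since $0<\phi'\le1$, we have $h_k\cdot g_k\ge|g_k|^2$. Then (12) gives

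$$h^\theta_k\cdot d_k\ge\big(|g_k|-C\eta-C\sqrt\eta\big)|d_k|\ge c|d_k|.$$

Integrating over $\theta$ yields $c\sum_k|d_k|\le y-y^-=E-(t-y)<E$. ∎

**Mismatch buries small deflections: Theorem 1(b).** Suppose in addition that the state solves (2) and (3) for the original circuit, with $1/(\eta\sqrt n)\le\varepsilon\le\eta$.

We first check that $\bar D_k$ is $C\eta$-close to $D_k$ for large $n$. Split the cells of layer $k$ into three groups.

- At most $C\eta^2n$ cells have $|v_{k,i}|>1/\eta$.
- A cell with $|v_{k,i}|\le1/\eta$ and $|\delta_{k,i}|>\eta$ has $|d_{k,i}|$ bounded below in terms of $\eta$ and $\phi$. By part (a), the number of such cells is bounded independently of $n$.
- For every other cell, the secant slope is within $\eta$ of $\phi'(v_{k,i})$.

Together with (14), this proves closeness.

By (9) and (11), $|\bar D_Lw|\ge|g_L|-C\sqrt\eta\ge c$. Since $d_L=s_Le\,\bar D_Lw$ has bounded norm, $s_Le\le C$ and $|\delta_L|\le C$. As $\varepsilon\le\eta$, it follows that $\tilde D_L$ is also $C\eta$-close to $D_L$.

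By (3) and (13), $d_{L-1}$ is a positive multiple of

$$\bar D_{L-1}W_L^T\tilde D_L\,(\xi_L+\delta_L/\varepsilon).$$

Apply (11) to $\xi_L$ and to $z$, and use $|\delta_L|/\varepsilon\le C\eta\sqrt n$. This shows that the displayed vector is within $C\sqrt{\eta n}$ of $D_{L-1}z$. By (10), and since $|z|\le C\sqrt n$, its angle with $g_{L-1}$ is at least $c-C\sqrt\eta$. For a small enough constant $\eta=\eta_0$, this contradicts accuracy. The event $\mathcal G$ does not depend on $\varepsilon$, $\lambda_I$ or the gains, so the conclusion holds for all of them at once. ∎

**The circuit with clamped output error.** We treat both cases of Theorem 2 together. Write $S_k=m\lambda^{L-k+1}\Sigma$, with $m=1$ and $\Sigma$ replaced by $I$ in case (a), and $m=\sqrt n$ in case (b). Take $\varepsilon_0=\lambda^L$, so that $\varepsilon\sqrt n\le\lambda^Lm$.

Drop the equation $e=t-y$ and regard $e\in[0,2E]$ as a parameter. Given $\delta=(\delta_k)$, equations (1) and (2) determine $q(\delta)$, and (3) becomes $\delta=\Phi(\delta)$ with

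$$\Phi_k(\delta)=\lambda\Sigma W_{k+1}^T\Sigma\,q_{k+1}(\delta)\quad(k<L),\qquad \Phi_L(\delta)=\lambda me\,\Sigma w. \tag{15}$$

Suppose that

$$\|W_k\|_{\rm op},\,|w|\le C,\qquad|\xi_k|\le C\sqrt n. \tag{16}$$

Then $\Phi$ is $C\lambda$-Lipschitz and $|\Phi(0)|\le C\lambda m$. For small $\lambda$ it has a unique fixed point. By the implicit function theorem, this point is a $C^1$ function of $e$, the weights and $\xi$. It satisfies

$$|\delta_k|+|v_k-u_k^-|+|r_k-r_k^-|\le C\lambda m\le C\lambda\sqrt n. \tag{17}$$

Hence $\bar D_k$, $\tilde D_k$ and $\operatorname{diag}\phi'(u_k)$ are all $C\lambda$-close to $D_k$.

The rescaled deflections $a_k=S_k^{-1}\delta_k$ obey

$$a_L=e\,w,\qquad a_k=W_{k+1}^T\tilde D_{k+1}\big(a_{k+1}+\varepsilon S_{k+1}^{-1}\xi_{k+1}\big).$$

Each mismatch term has norm at most $C\varepsilon\sqrt n/(m\lambda^{L-1})\le C\lambda$. On $\mathcal G$, (12) therefore gives

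$$|S_k^{-1}d_k-e\,g_k|=|\bar D_ka_k-e\,g_k|\le C\sqrt\lambda.$$

Together with (17), this shows that every update in (4) has relative error at most $|e-E|/E+C\sqrt\lambda$.

**Closing the loop: Theorem 2.** Let $Y(e)=y-y^-$ in the clamped circuit. A clamped state is a steady state exactly when $e+Y(e)=E$. By the intermediate value theorem, it suffices to show that

$$|Y(e)|\le\eta E/2\quad\text{at the two points } e=(1\pm\eta/2)E, \tag{18}$$

and to take $\lambda$ so small that $C\sqrt\lambda\le\eta/2$. In case (a), (17) gives $|Y|\le C\lambda$, which implies (18) for small $\lambda$.

For case (b), fix $e$. Replace $W_k$, $w$ and $\xi_k$ by their Euclidean projections onto the convex sets in (16). These projections are 1-Lipschitz, commute with permutations and sign changes, and change nothing on $\mathcal G$. Now $Y$ is defined for all values of the underlying Gaussians.

*The mean of $Y$ is zero.* Replacing $(w,\Sigma)$ by $(-w,-\Sigma)$ leaves (15) unchanged and reverses both $y$ and $y^-$. Since $w$ is symmetrically distributed, the law of $Y$ under $-\Sigma$ equals the law of $-Y$ under $\Sigma$. On the other hand, a permutation of the cells in each hidden layer turns $\Sigma$ into $-\Sigma$, and it preserves the joint law of the weights and mismatch. So $Y$ has the same law under $\Sigma$ and $-\Sigma$. Its law is therefore symmetric.

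*The variance of $Y$ is small.* Let a dot denote the derivative along a unit direction in the standard Gaussian coordinates. Then $\|\dot W_k\|_F,|\dot w|\le\sqrt{2/n}$ and $|\dot\xi_k|\le1$.

We have $m,|r_k|,|q_k|\le C\sqrt n$. At fixed $\delta$, the derivatives of $v_k$ and $q_k$ therefore have norm at most $C$, and that of $\Phi$ has norm at most $C\lambda$. Since $\Phi$ is a contraction with constant at most $1/2$, it follows that $|\dot\delta|\le C\lambda$. The chain rule in (1) gives

$$\dot y=\dot w\cdot r_L+\sum_k g'_k\cdot(\dot W_kr_{k-1}+\dot\delta_k),\qquad \dot y^-=\dot w\cdot r^-_L+\sum_kg_k\cdot\dot W_kr^-_{k-1},$$

where $g_k'$ is computed with the slopes $\phi'(u_l)$. Thus $|\dot Y|\le C$ almost everywhere. On $\mathcal G$, (12) and (17) improve this to $|\dot Y|\le C\sqrt\lambda$. The Poincaré inequality gives

$$\mathbb EY^2\le C\lambda+C\Pr(\mathcal G^c).$$

By Chebyshev's inequality, (18) and $\mathcal G$ hold together with probability at least $1-C\lambda/\eta^2-o(1)$. This exceeds $1-\eta$ for small $\lambda$ and large $n$. ∎

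**Linear response.** To first order, (3) and (13) read $p_L=e\,g_L$ and

$$p_k=D_kW_{k+1}^T\big(p_{k+1}+\varepsilon D_{k+1}S_{k+1}^{-1}\xi_{k+1}\big).$$

Hence $p_k=e\,g_k+\varepsilon\nu_k$. The output moves by $\sum_kh_k\cdot d_k=Te+\varepsilon\omega$, so $(1+T)e=E-\varepsilon\omega$. Substitution gives (7).

Let $P$ now project onto $g_1^\perp$. For a cell $j$ in layer $l\ge2$, with coordinate vector $\mathbf 1_j$, put $b_j=|PJ_{l,1}^TD_l\mathbf 1_j|^2/|g_1|^2$. Projecting the first-layer error with $P$ removes the term $\omega g_1$, so for all gains

$$R^2\ge(1+T)^2\sum_j\frac{b_j}{s_j^2}. \tag{19}$$

**Rectifier networks as products of independent matrices.** From here on, $\phi$ is the rectifier and constants are absolute. The ratio $L/n$ is taken to be sufficiently small, after the other constants have been fixed. Call a cell *active* if its slope is one. Writing $g_j$ for the entry of $g_k$ at cell $j$, we have $T=\sum_js_jg_j^2$.

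We use the sign symmetrization of Hanin and Nica (2020). Let $\Theta_1,\dots,\Theta_L$ be independent diagonal matrices of fair signs, with $\Theta_0=I$. Put $W_k'=\Theta_kW_k\Theta_{k-1}$ and $w'=\Theta_Lw$. Given the lower layers and $W_k'$, the signs of $u_k^-=\Theta_kW'_k\Theta_{k-1}r_{k-1}^-$ are independent and fair, unless $r_{k-1}^-=0$. Passing to the primed weights changes neither $T$ nor $R$.

Up to an event of probability at most $L2^{-n}$, we may thus assume that the weights are Gaussian and that the slopes are fair coins independent of them. Outside that event, almost surely no feedforward potential is zero, so the linearization is well defined.

Let $n_k$ count the active cells in layer $k$. The running products of $2n_k/n$ form a martingale with variance $O(L/n)$. With probability $1-O(L/n)$, every product of consecutive factors $2n_k/n$ therefore lies in $[1/2,2]$. We condition on such slopes from now on. In particular, the set $A$ of active cells in layers $2,\dots,L$ has $|A|\ge Ln/8$.

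Applying $D_kW_k$ or $D_kW_{k+1}^T$ to an independent vector multiplies its squared norm by an independent factor $(2/n)\chi^2_{n_k}$. A product of consecutive such factors has mean in $[1/2,2]$, variance $O(L/n)$ and bounded fourth moment. The maximal inequality then gives

$$c\le|g_k|\le C\quad\text{for all }k,\qquad\text{with probability }1-O(L/n). \tag{20}$$

For active cells $j$ in layer $k$, we can also write

$$g_j=\sqrt{2/n}\,|g_{k+1}|\,Z_j, \tag{21}$$

where all the $Z_j$ are independent standard Gaussians and $|g_{L+1}|=1$.

Finally, let $j\in A$ lie in layer $l$. By symmetry among the active cells, the squared distance from $\mathbf 1_j$ to $\mathbb Rg_l$ is at least $1/2$ with probability $1-O(1/n)$. Propagate both vectors down to layer 1. A Gaussian matrix maps orthogonal vectors to independent ones, so each step multiplies this squared distance by an independent factor $(2/n)\chi^2_{n_k-1}$. The product of these factors has mean at least $c$ and variance $O(L/n)$. With (20), we obtain

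$$\Pr(b_j\ge c)\ge1-O(L/n)\qquad(j\in A). \tag{22}$$

**Upper bounds: Theorem 3(a) and (b).** Suppose that all gains have absolute value $s$. Then

$$\mathbb E_\xi|\nu_k|^2=F_k/s^2,\qquad F_k=\sum_{l>k}\|J_{l,k}^TD_l\|_F^2.$$

Given $W_{k+2},\dots,W_L$, the mean of $F_k$ is $(2n_k/n)(F_{k+1}+n_{k+1})$. So $F_k/\prod_{l\ge k}(2n_l/n)$ is a nonnegative submartingale as $k$ decreases, with final mean at most $CLn$. Hence $\max_kF_k\le CLn$ with probability at least $0.99$.

For $s_j=1/L$, (20) gives $0\le T\le C$. Since $\nu_k$ vanishes on inactive cells, we also have $|\omega|\le L^{-1}\sum_k|g_k||\nu_k|$. Therefore

$$R^2\le C\max_k\mathbb E_\xi|\nu_k|^2\le CL^3n.$$

For independent fair signs, (21) gives $\mathbb ET^2=s^2\sum_j\mathbb Eg_j^4\le Cs^2L/n$. Taking $s=c\sqrt{n/L}$ with small $c$ makes $|T|\le1/2$ with probability at least $0.99$. Also $\max_kF_k/s^2\le CL^2$.

It remains to bound $\omega$. Averaging over $\xi$, and then over the signs, gives

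$$\mathbb E_{\xi,\rm signs}\,\omega^2=s^{-2}\sum_l\mathbb E_{\rm signs}\Big|\sum_{k<l}D_lJ_{l,k}S_kh_k\Big|^2=\sum_{k<l}\ \sum_{j\text{ active in layer }k}g_j^2\,|x_{l,j}|^2,$$

where $x_{l,j}=D_lJ_{l,k}\mathbf 1_j$. Now $g_j=h_l\cdot x_{l,j}$. The vector $h_l$ is independent of $x_{l,j}$ and satisfies $\mathbb Eh_lh_l^T\preceq(C/n)I$. Each term thus has mean at most $(C/n)\,\mathbb E|x_{l,j}|^4\le C/n$.

There are at most $L^2n$ terms, so $\mathbb E_\xi\omega^2\le CL^2$ with probability at least $0.99$. Combining these bounds with (20) gives $R\le CL$. ∎

**Lower bound for one polarity: Theorem 3(a).** By (20)–(22), we can choose $c$ so that each $j\in A$ satisfies both $g_j^2\ge c/n$ and $b_j\ge c$ with probability at least $0.99$. By Markov's inequality, with probability at least $0.98$ the set $A'$ of such cells contains half of $A$. This event does not involve the gains.

For positive gains, every term of $T$ is nonnegative. Then (19) and Hölder's inequality give

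$$R^2\ge\frac c{n^2}\Big(\sum_{j\in A'}s_j\Big)^2\sum_{j\in A'}s_j^{-2}\ge\frac{c\,|A'|^3}{n^2}\ge cL^3n.\qquad∎$$

**Lower bound for arbitrary polarities: Theorem 3(c).** Condition on the gains. Their signs may cancel the mean of $T$, but we show that they cannot cancel its fluctuations. Below, $\sum^{(k)}$ runs over the active cells of layer $k$. Define

$$\tau_1=0,\qquad\tau_{k+1}=\frac2n{\sum}^{(k)}(s_j+\tau_k),\qquad V_k=\frac1{n^2}{\sum}^{(k)}(s_j+\tau_k)^2,\qquad V=\sum_kV_k.$$

Reveal the variables $Z_j$ in (21) from the top layer down. Once layers $k,\dots,L$ are known, the expected contribution of the lower layers to $T$ is $\tau_k|g_k|^2$, by induction on $k$. So $T-\mathbb ET$ is the sum of the martingale differences

$$X_k=\frac2n\,|g_{k+1}|^2\,{\sum}^{(k)}(s_j+\tau_k)(Z_j^2-1).$$

These satisfy $\mathbb EX_k^2\ge cV_k$ and $\|X_k\|_{L^4}^2\le CV_k$. Consequently $\operatorname{Var}T\ge cV$, and Burkholder's inequality gives $\mathbb E(T-\mathbb ET)^4\le CV^2$. It follows that $\mathbb E(1+T)^4\le C\big(\mathbb E(1+T)^2\big)^2$. By Paley–Zygmund, $(1+T)^2\ge cV$ with probability at least some absolute constant $c_1>0$.

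Cauchy–Schwarz gives $\tau_{k+1}^2\le4nV_k$. With $V_0=0$, we get $n^{-2}\sum^{(k)}s_j^2\le2V_k+8V_{k-1}$, and hence

$$V\ge\frac1{10n^2}\sum_{j\in A}s_j^2.$$

By (22) and Markov's inequality, with probability $1-O(L/n)$ the cells with $b_j\ge c$ carry at least half of the sum $\sum_{j\in A}s_j^{-2}$. For small $L/n$, this event and the Paley–Zygmund event hold together with probability at least $c_1/2$. Then (19) and Cauchy–Schwarz give

$$R^2\ge\frac c{n^2}\sum_{j\in A}s_j^2\sum_{j\in A}s_j^{-2}\ge\frac{c\,|A|^2}{n^2}\ge cL^2.\qquad∎$$
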